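# How Many Workers Make Every Task Assignment Learn the Metric?

Claude

*Autonomous unpublished manuscript*

## Abstract

A Mahalanobis metric on $\mathbb R^d$ has $d(d+1)/2$ parameters, and that many well-chosen distance queries determine it. We ask how many distinct queries on generic data points determine it however they are chosen, and we find the exact answer in every dimension. The largest assignment that fails has $d(d-1)$ queries for $d\le 6$. For $d\ge6$ it has
$$\binom k2+k\left(\binom{d-k+2}{2}-1\right),\qquad k=\lfloor d/3\rfloor+1,$$
queries, which is asymptotic to $2d^3/27$. Equivalently, this is the largest number of bars in a generic framework with an affine flex. We deduce the exact number of strategic workers at which every assignment admits payments that buy effort at cost. We also show that on Gaussian data every fixed assignment of $Cd^3$ or more pairs is well conditioned with high probability.

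## 1 Introduction

Metric learning uses human judgments about pairs of objects to fit a distance $\sqrt{(p-q)^TM(p-q)}$, where $M$ is positive semi-definite (PSD) [14]. When the judgments come from a crowd, the workers need a reason to exert effort. Cai, Daskalakis and Papadimitriou [2] gave payments for this purpose in regression, and Aboutalebi [1] carried them over to metric learning. There, each worker receives a pair of points from a pool and reports a noisy distance.

The error bounds of [1] require the assigned pairs to determine $M$. Theorem 3 of [1] gives one assignment that does so, namely all pairs among $d+1$ affinely independent points. A designer may not control which pairs get labelled, however. Workers may select their own tasks, or some tasks may never be returned. This leads to our question:

> *How many distinct pairs guarantee that the metric can be learned, and the workers paid, whichever pairs they are?*

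In linear regression with generic inputs, the answer for learning is the number of parameters. Here the inputs are differences of points, so tasks that share points are related even when the pool is generic. We show that the answer is cubic in $d$, and we determine it exactly.

The closest earlier results come from rigidity theory. View the pairs as the edges of a graph. They fail to determine $M$ exactly when the edge directions lie on a *conic at infinity*, or equivalently when the framework has a non-trivial affine flex [6, Proposition 1.4]. Connelly [5] proved that this cannot happen for a generic framework of minimum degree at least $d$; see also [6, Theorem 1.6]. Criteria in terms of stresses are given in [6]. Disjoint unions of cliques correspond to quadrics containing generic linear spaces, which are studied in [4]. In machine learning, [3] and [13] give identifiability conditions for preference comparisons.

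To our knowledge, none of this work asks the extremal question. Connelly's theorem and the elementary Lemma 1 below together bound the size of a failing assignment by about $d^3/2$, while counting parameters gives examples of size about $d^2/2$. We close this gap.

Throughout, $N_d=d(d+1)/2$, graphs are finite and simple, and $\|\cdot\|_F$ is the Frobenius norm.

### 1.1 Outline

Section 2 describes the model. Section 3 finds the largest assignment that does not determine the metric. Section 4 derives the threshold for payments, and Section 5 treats the estimation error. Section 6 concludes.

## 2 Task Assignments and Incentives

### 2.1 Task Assignments

An *assignment* is a graph $G$ whose vertices $v$ carry points $p_v\in\mathbb R^d$. There is one worker for each edge $e=uv$. We write $x_e=p_u-p_v$; the sign will not matter. The points are *generic* if their coordinates are algebraically independent over $\mathbb Q$. This holds almost surely if they have a joint density.

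**Definition 1 (Identifying Assignment).** *Let $\rho_d(G)$ be the dimension of the span of the matrices $x_ex_e^T$ for generic points in $\mathbb R^d$. We call $G$ $d$-identifying if $\rho_d(G)=N_d$.*

This is the rank condition of [1]. It says that no nonzero quadratic form vanishes on all the $x_e$. If a symmetric $A\neq0$ gives such a form, then for small $\varepsilon$ the metrics $I$ and $I+\varepsilon A$ agree on every assigned pair.

Minors are polynomials in the points with rational coefficients. Hence $\rho_d(G)$ is also the maximum dimension of the span over all placements, and a single placement of full rank proves that $G$ is $d$-identifying. Any graph containing a $d$-identifying graph is $d$-identifying.

### 2.2 Incentives

As in the least squares formulation of [1], labels estimate squared distances. Worker $e$ chooses an effort $t_e>0$ and produces
$$y_e=x_e^TM^*x_e+\sigma_e(t_e)\,g_e,$$
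where $M^*\succeq0$ is unknown and the $g_e$ are independent standard Gaussians. The function $\sigma_e$ is known, positive, differentiable, convex and strictly decreasing. A payment is an integrable function of all the labels, and a worker's utility is her payment minus her effort.

**Definition 2 (Payment at Cost).** *A payment scheme buys the efforts $(\hat t_e)$ at cost if the following hold for every $M^*\succeq 0$.*

1. *The effort $\hat t_e$ uniquely maximizes the expected utility of worker $e$, whatever efforts the others choose.*
2. *At the profile $(\hat t_e)$, every worker has expected utility zero.*

These are the two guarantees of the mechanisms in [1, 2].

## 3 The Largest Assignment That Fails

For $1\le k\le d$, define
$$g(d,k)=\binom k2+k\,(N_{d-k+1}-1),\qquad h(d)=\max\Big\{d(d-1),\ \max_{1\le k\le d}g(d,k)\Big\}.$$

**Theorem 1.** *For every $d\ge1$, the maximum number of edges in a graph that is not $d$-identifying is $h(d)$. Moreover,*
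$$h(d)=\begin{cases}d(d-1)&\text{if } d\le 6,\\ g(d,\lfloor d/3\rfloor+1)&\text{if } d\ge 6,\end{cases}\tag{3.1}$$
*so $h(d)=\frac{2}{27}d^3+O(d^2)$.*

We first give the examples. We then prove the upper bound by induction on $d$, deleting a set of vertices at each step.

### 3.1 Two Assignments That Fail

**Two cliques.** Take two disjoint copies of $K_d$. Each lies in an affine hyperplane, so some nonzero linear form vanishes on its edge vectors. The product of the two forms vanishes on all $d(d-1)$ edge vectors.

**Reference points.** Take $k$ reference points and $N_{d-k+1}-1$ further points, and assign every pair that contains a reference point. This gives $g(d,k)$ edges.

Let $W$ be the $(k-1)$-dimensional span of the differences of the reference points. In $\mathbb R^d/W$ the reference points coincide, so the $k$ edges at any further point impose the same condition on a quadratic form. The quadratic forms on this quotient make up a space of dimension $N_{d-k+1}$. A nonzero one therefore satisfies all $N_{d-k+1}-1$ conditions, and its pullback to $\mathbb R^d$ vanishes on every edge vector.

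This proves the lower bound in Theorem 1.

### 3.2 Reducing the Dimension

**Lemma 1.** *If $e$ is a bridge of $G$, then $\rho_d(G)=\min\{\rho_d(G-e)+1,N_d\}$. Consequently, a star with $N_d-1$ edges together with any one further edge is $d$-identifying.*

*Proof.* Start from a generic placement and translate one side of the bridge. This makes $x_e$ arbitrary and leaves the other edge vectors unchanged. The matrices $xx^T$ span all symmetric matrices, so the first claim follows.

The graph in the second claim has $N_d$ edges. It is either a forest or, when $d\geq2$, a triangle with pendant edges. A triangle has $\rho_d=3$ for $d\ge2$, as the edge vectors $e_1,e_2,e_1-e_2$ show. Now add the bridges one at a time. □

For a vertex set $S$, let $E(S)$ be the set of edges with at least one end in $S$. Let $r(S)$ be the largest number of edges in a forest contained in $E(S)$. In particular, $r(\{v\})=\deg v$.

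The next lemma moves points into a hyperplane. This is the idea of the Horace method in interpolation [7].

**Lemma 2.** *Let $d\ge2$. If $r(S)\ge d$ and $G-S$ is $(d-1)$-identifying, then $G$ is $d$-identifying.*

*Proof.* Fix a forest $F\subseteq E(S)$ with $d$ edges. Consider placements $p_v=(q_v,z_v)\in\mathbb R^{d-1}\times\mathbb R$ with $z_v=0$ for $v\notin S$. We ask for three properties:

1. No nonzero quadratic form on $\mathbb R^{d-1}$ vanishes on all edge vectors of $G-S$.
2. $z_u\ne z_v$ for every $uv\in E(S)$.
3. The edge vectors of $F$ are linearly independent.

Properties 1 and 2 can each be achieved. For property 3, choose the $z_v$ to satisfy property 2. Since $F$ is a forest, we may prescribe the differences $q_u-q_v$ on its edges to be $e_1,\dots,e_{d-1},0$. The resulting vectors in $\mathbb R^d$ are independent. Each property therefore holds outside the zero set of a nonzero polynomial, so some placement has all three.

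Let a quadratic form $Q$ vanish on every edge vector of this placement. By property 1, $Q$ vanishes on the hyperplane $z=0$, so $Q=z\cdot\ell$ for a linear form $\ell$. By property 2, $\ell$ vanishes on the edge vectors of $F$. By property 3, $\ell=0$. □

### 3.3 Finding a Cheap Set to Delete

To use Lemma 2 we need a set $S$ with $r(S)\ge d$ that meets few edges. Call a vertex *heavy* if its degree is at least $d$, and *light* otherwise.

**Lemma 3.** *Let $\kappa$ be an integer with $\max\{2,d/3\}\le\kappa\le(d+1)/2$. Suppose that $G$ has more than $d(d-1)$ edges and at most $\kappa$ heavy vertices. Then some vertex set $S$ satisfies*
$$r(S)\ge d,\qquad |E(S)|\le\kappa(d+1-\kappa).$$

*Proof.* Discard isolated vertices. We build $S$ from light vertices, one at a time. Given $S$, the *gain* of a light vertex $v$ is $r(S\cup\{v\})-r(S)$, and its *cost* is $|E(S\cup\{v\})|-|E(S)|$. By a *component* we mean a component of the graph $(V(G),E(S))$. The gain of $v$ is the number of components, other than its own, that contain a neighbor of $v$.

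While $r(S)<d$, some light vertex has positive gain. Otherwise every edge with a light end would lie inside a component, and there would be at most $\binom{r(S)+1}{2}\le\binom d2$ such edges. At most $\binom\kappa2\le\binom d2$ edges join two heavy vertices, so $G$ would have at most $d(d-1)$ edges.

In particular, light vertices exist. Let $a\le d-1$ be their largest degree, and start with one vertex of that degree. Then $r(S)=|E(S)|=a$, and every later cost is at most $a$.

Suppose first that $a\le\kappa$ or $a\ge d+1-\kappa$. Adding at most $d-a$ vertices of positive gain gives $r(S)\geq d$ and
$$|E(S)|\le a(d+1-a)\le\kappa(d+1-\kappa).$$

It remains to treat the case
$$\kappa+1\le a\le d-\kappa .$$
Here $a\le2\kappa$ and $\kappa\le(d-1)/2$. Call a light vertex *good* if its gain is positive and its cost is at most $\kappa$ times its gain.

**Claim.** *While $r(S)\le d-1$, there is a good vertex.*

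Suppose there is none. Since $a\le2\kappa$, every light vertex then has gain at most $1$. Let $T$ be the set of ends of edges in $E(S)$, and let $U=V(G)\setminus T$. The vertices of $U$ are exactly the singleton components.

Every component in $T$ contains a vertex of $S$. Choose one such vertex as its *root*. All neighbors of a root lie in its own component, and $T$ has exactly $r=r(S)$ non-roots. Let $b$ of the non-roots be heavy, so that $r-b$ are light. We count the edges of $G$ in four groups.

- *Edges inside $T$.* No two roots are adjacent, and each non-root is adjacent to at most one root. There are at most $\binom r2+r\le\binom d2$ such edges.

- *Edges from a light vertex of $T$ to $U$.* A root has no neighbor in $U$. A light non-root has at most one, because its gain is at most $1$. There are at most $r-b$ such edges.

- *Other edges at a light vertex $u\in U$.* The gain of $u$ is exactly $1$, and its cost is its degree. As $u$ is not good, it has at least $\kappa+1$ neighbors. They all lie in one component, hence in $T$, and at least one of them is light. By the previous item, there are at most $r-b$ such vertices $u$. Each has at most $b$ heavy neighbors, which gives at most $b(r-b)$ further edges.

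- *All remaining edges.* These join two heavy vertices, so there are at most $\binom\kappa2$ of them.

Since $(b+1)(r-b)\le(r+1)^2/4\le d^2/4$, the total is at most
$$\binom d2+\frac{d^2}4+\frac{(d-1)(d-3)}8\le d(d-1).$$
This contradiction proves the claim.

Now add good vertices until $r(S)\ge d$. Before the last addition, $|E(S)|\le a+\kappa(d-1-a)$, and the last vertex costs at most $a$. Using $a\geq\kappa\ge2$, we obtain
$$|E(S)|\le\kappa(d-1)-(\kappa-2)a\le\kappa(d+1-\kappa).\qquad\square$$

### 3.4 Completing the Induction

The next lemma shows that the induction can afford the set given by Lemma 3.

**Lemma 4.** *Formula (3.1) holds. For $d\ge3$, put $\kappa=\max\{2,\lceil d/3\rceil\}$ and $\tau=h(d)-h(d-1)$. Then $\kappa\le(d+1)/2$ and*
$$\tau\ge\kappa(d+1-\kappa),\qquad \tau\ge\kappa-2+N_{d-\kappa}.\tag{3.2}$$

*Proof.* The bound on $\kappa$ is immediate. For $1\le k<d$,
$$g(d,k+1)-g(d,k)=\tfrac12(d-k)(d+1-3k)-1 .$$
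This is nonnegative when $3k\le d$ and negative otherwise. Thus $g^*(d)=\max_kg(d,k)$ is attained at $k=\lfloor d/3\rfloor+1$.

For $d=1,\dots,6$, the values of $g^*$ are $0,2,5,11,19,30$. So $h(d)=d(d-1)$ in this range, and $h(6)=g^*(6)$. For $3\le d\le6$ we have $\kappa=2$ and $\tau=2(d-1)$. The corresponding values of $N_{d-2}$ are $1,3,6,10$, which gives (3.2).

For $d\ge7$ we have $\kappa=\lfloor(d-1)/3\rfloor+1$, so $g^*(d-1)=g(d-1,\kappa)$. Also
$$g(d,\kappa)-g(d-1,\kappa)=\kappa(d+1-\kappa),$$
$$g(d,\kappa+1)-g(d-1,\kappa)=\kappa-1+N_{d-\kappa}.$$
The first difference is at least $2(d-1)$. By induction, $g^*(d)\ge d(d-1)$, and hence $h(d)=g^*(d)$, for all $d\geq6$. The two identities now give (3.2). □

*Proof of Theorem 1.* It remains to show that a graph $G$ with $h(d)+1$ edges is $d$-identifying. For $d=1$ this is clear. For $d=2$, three edges form a forest or a triangle, and both have $\rho_2=3$. Let $d\ge3$, and take $\kappa$ and $\tau$ from Lemma 4.

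Suppose that some $S$ has $r(S)\ge d$ and $|E(S)|\le\tau$. Then $G-S$ has more than $h(d-1)$ edges, and we finish by induction and Lemma 2.

Assume that there is no such $S$. Taking $S$ to be a single vertex shows that every heavy vertex has degree at least $\tau+1$. By Lemma 3 and (3.2), there are at least $\kappa+1$ heavy vertices.

Choose a set $H=\{v_0,\dots,v_\kappa\}$ of heavy vertices. Label it so that $v_0$ has the most neighbors outside $H$, and call this number $\ell$. By (3.2),
$$\ell\ge\tau+1-\kappa\ge N_{d-\kappa}-1 .$$

Put $G_i=G-\{v_1,\dots,v_i\}$. We show that $G_\kappa$ is $(d-\kappa)$-identifying. If $\ell\ge N_{d-\kappa}$, apply Lemma 1 to the star at $v_0$. If $\ell=N_{d-\kappa}-1$, then
$$|E(H)|\le\binom{\kappa+1}2+(\kappa+1)\ell=g(d,\kappa+1)\le h(d).$$
So some edge avoids $H$. Apply Lemma 1 to this edge and the star at $v_0$.

Finally, $v_i$ has degree at least $d-i+1$ in $G_{i-1}$. Apply Lemma 2 with $S=\{v_i\}$, for $i=\kappa,\dots,1$ in turn. It shows that $G_{i-1}$ is $(d-i+1)$-identifying. In particular, $G_0=G$ is $d$-identifying. □

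### 3.5 Illustration

| $d$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 100 |
|---|---|---|---|---|---|---|---|---|---|---|
| Parameters, $N_d$ | 3 | 6 | 10 | 15 | 21 | 28 | 36 | 45 | 55 | 5050 |
| Largest failure, $h(d)$ | 2 | 6 | 12 | 20 | 30 | 45 | 63 | 86 | 114 | 77979 |

The worst assignment is one that a practitioner might well choose. In dimension 100, compare 34 reference objects with one another and with each of 2277 other objects. Even without noise, the 77979 answers do not determine the 5050 parameters.

## 4 Payments

We first characterize the assignments that can be paid for. The sufficiency part uses the payment rule of [2], as [1] does. The necessity part applies to payments of any form.

**Lemma 5.** *Fix the points and any target efforts $\hat t_e>0$. These efforts can be bought at cost if and only if each matrix $x_ex_e^T$ lies in the span of the others.*

*Proof.* Suppose that $x_ex_e^T=\sum_{f\ne e}\lambda_fx_fx_f^T$. Pay worker $e$ the amount
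$$a_e-b_e\Big(y_e-\sum_{f\ne e}\lambda_fy_f\Big)^2,\qquad b_e=\frac{-1}{2\sigma_e(\hat t_e)\sigma_e'(\hat t_e)}>0 .$$
Her expected utility is
$$a_e-b_e\sigma_e(t_e)^2-t_e-b_e\sum_{f\ne e}\lambda_f^2\sigma_f(t_f)^2 .$$
This does not depend on $M^*$. It is strictly concave in $t_e$ and stationary at $\hat t_e$. Choose $a_e$ to make it zero at the target profile.

Conversely, suppose that $x_ex_e^T$ is outside the span of the others. Then some symmetric $A$ has $x_e^TAx_e=1$ and $x_f^TAx_f=0$ for all $f\ne e$. Consider $M^*=I+\theta A$ for small $|\theta|$, with the other workers at their target efforts. The law of their labels does not depend on $\theta$.

Let $\psi(y_e)$ be the payment to worker $e$, averaged over those labels. Zero expected utility gives
$$\mathbb E\,\psi\big(|x_e|^2+\theta+\sigma_e(\hat t_e)g_e\big)=\hat t_e$$
for all $\theta$ in an open interval. A Gaussian location family over an open interval is complete [9, Theorem 4.3.1]: an integrable function with mean zero throughout the family vanishes almost everywhere. Hence $\psi=\hat t_e$ almost everywhere. The worker can then halve her effort without changing her expected payment, contrary to Definition 2. □

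In particular, the simplex assignment of [1, Theorem 3], with exactly one worker per pair, determines the metric but admits no such payments. The rule in [1] implicitly needs enough redundancy to define its leave-one-out estimates.

**Theorem 2.** *Let $m\ge1$. Effort can be bought at cost in every assignment of $m$ distinct pairs of generic points in $\mathbb R^d$ if and only if $m\ge h(d)+2$.*

*Proof.* If $m\ge h(d)+2$, then $G-e$ is $d$-identifying for every $e$ by Theorem 1, and Lemma 5 applies.

If $m\le h(d)+1$, take $m-1$ edges of a largest non-identifying graph, and add an edge $e$ on two new vertices. By Lemma 1, $x_ex_e^T$ is outside the span of the others. Lemma 5 rules out payment at cost. □

## 5 Estimation Error

The error bounds in [1] depend on the smallest singular value of the map $A\mapsto(x_e^TAx_e)_e$ on symmetric matrices. Theorem 1 says when this value is guaranteed to be positive. For Gaussian data, a constant factor more workers make it of the best possible order.

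**Theorem 3.** *There are absolute constants $C,c>0$ with the following property. Fix any graph $G$ with $m\ge Cd^3$ edges, and let the points be independent $N(0,I_d)$ vectors. With probability at least $1-\exp(-cm^{1/6})$,*
$$\sum_{e}(x_e^TAx_e)^2\ge\frac m{64}\|A\|_F^2\quad\text{for all symmetric }A.\tag{5.1}$$

By Theorem 1, the order $d^3$ cannot be lowered. The right side of (5.1) is also optimal up to a constant. Indeed, for a fixed $A$ of trace zero, the left side has expectation $8m\|A\|_F^2$ for every graph.

We use the following published facts, in which $g$ denotes a standard Gaussian vector.

- **(F1)** If $f(g)=g^TAg+b^Tg+\beta$ with $A$ symmetric, then $\mathbb Ef^2\ge\operatorname{Var}f=2\|A\|_F^2+|b|^2$. By hypercontractivity, $\mathbb Ef^4\le81(\mathbb Ef^2)^2$ [8].

- **(F2)** A $d\times j$ standard Gaussian matrix has operator norm at most $\sqrt d+\sqrt j+t$, except with probability $2e^{-t^2/2}$. For weights $\lambda_i\ge0$, the sum $\sum\lambda_ig_i^2$ is within $\frac14\sum\lambda_i$ of its mean, except with probability $2\exp(-c_0\sum\lambda_i/\max\lambda_i)$, where $c_0>0$ is absolute [12].

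- **(F3)** Let $\xi_1,\dots,\xi_n$ be independent copies of $\xi\in\mathbb R^N$, and suppose that $\mathbb E\langle w,\xi\rangle^4\le81(\mathbb E\langle w,\xi\rangle^2)^2$ for all $w$. By [10, Theorem 3.1], with probability at least $1-\delta$, all $w$ satisfy
$$\frac1n\sum_i\langle w,\xi_i\rangle^2\ge\Big(1-63\sqrt{\tfrac{N+2\ln(2/\delta)}n}\Big)\mathbb E\langle w,\xi\rangle^2 .$$

- **(F4)** Let $Z_i$ be independent $N\times N$ random matrices with $0\preceq Z_i\preceq RI$ and $\sum\mathbb EZ_i\succeq\mu I$. Then $\sum Z_i\succeq\frac\mu2I$, except with probability $Ne^{-\mu/(8R)}$ [11].

*Proof of Theorem 3.* Discard isolated vertices, so that at most $2m$ remain. Write $f_e(A)=x_e^TAx_e$ and $s=m^{1/3}$. By taking $C$ large, we make $s/d$ as large as we need. Call a vertex a *hub* if its degree is at least $s^2$. There are at most $2s$ hubs.

**Case 1: at least $m/2$ edges meet a hub.** Fix a hub $v$ and condition on $p_v$. The matrices $x_ex_e^T$ for the edges at $v$ are then independent and identically distributed. By (F1) and (F3) with $\delta=e^{-s}$,
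$$\sum_{e\ni v}f_e(A)^2\ge\deg(v)\|A\|_F^2\quad\text{for all }A,$$
except with probability $e^{-s}$. Sum over the hubs. Each edge is counted at most twice, so $\sum_ef_e(A)^2\ge\frac m4\|A\|_F^2$, except with probability $2se^{-s}$.

**Case 2: at least $m/2$ edges meet no hub.** Order the vertices by nondecreasing degree, and direct each edge toward its later end. A vertex of out-degree $D$ has $D$ neighbors of degree at least $D$, so $D\le\sqrt{2m}$. By averaging over bipartitions, we can split the vertices into sets $Y$ and $X$ so that at least $m/8$ edges meeting no hub go from $Y$ to $X$. Keep only these edges.

At each $v\in Y$, group the kept edges into disjoint pairs, with at most one edge left over. There are at most $\sqrt m$ pairs at $v$. Let $J$ and $L$ be the total numbers of pairs and leftover edges. Since $2J+L\ge m/8$, either $J\ge m/32$ or $L\ge m/16$.

To a pair $\{vu,vw\}$, associate the vector $a=p_u-p_w$ and the linear functional
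$$\varphi(A)=f_{vu}(A)-f_{vw}(A)=a^TA(p_u+p_w-2p_v).$$
To a leftover edge $vu$, associate $\varphi=f_{vu}$. For $v\in Y$, define a quadratic form on symmetric matrices by
$$Z_v(A)=\mathbf 1\{|p_v|\le3\sqrt s\}\sum_{\varphi\text{ at }v}\varphi(A)^2 .$$
Then
$$\sum_{v\in Y}Z_v(A)\le2\sum_ef_e(A)^2.\tag{5.2}$$

We require three events, all determined by the points of $X$:

- **(a)** $|p_u|\le3\sqrt s$ for every $u\in X$.
- **(b)** For every $v\in Y$, the pairs at $v$ satisfy $\sum aa^T\preceq18\sqrt m\,I$.
- **(c)** If $J\ge m/32$, the sum over all pairs satisfies $\sum aa^T\succeq JI$.

The vectors $a$ at a single vertex are independent $N(0,2I)$ vectors. So (F2) with $t=\sqrt s$ gives (a) and (b), except with probability $4me^{-s/2}$.

For (c), write $\sum aa^T=P^T\Lambda P$. Here the rows of $P$ are the points of $X$, and $\Lambda$ is the Laplacian of the multigraph with one edge $uw$ for each pair. We have $\operatorname{tr}\Lambda=2J$. Since no kept edge meets a hub, $\|\Lambda\|\le2s^2$.

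Suppose that $J\geq m/32$. By (F2), a fixed unit vector $z$ satisfies $|z^TP^T\Lambda Pz-2J|\le J/2$, except with probability $2e^{-c_0s/32}$. Apply this to a $\frac14$-net of the unit sphere of size at most $9^d$. It gives $\|P^T\Lambda P-2JI\|\le J$, and hence (c), except with probability $2\cdot9^de^{-c_0s/32}$.

Now condition on points of $X$ that satisfy (a)–(c). The forms $Z_v$ are independent. When $|p_v|\le3\sqrt s$, a pair has $\varphi(A)^2\le144s|Aa|^2$, and a leftover edge has $\varphi(A)^2\le1296s^2\|A\|_F^2$. By (b),
$$Z_v(A)\le(2592\,s\sqrt m+1296\,s^2)\|A\|_F^2\le4000\,m^{5/6}\|A\|_F^2 .$$

Each $\varphi(A)$ is a polynomial of degree at most two in $p_v$. By (F1), (F2) and the Cauchy–Schwarz inequality,
$$\mathbb E\big[\varphi(A)^2\mathbf 1\{|p_v|>3\sqrt s\}\big]\le9\sqrt2\,e^{-s/4}\,\mathbb E\varphi(A)^2\le\tfrac12\mathbb E\varphi(A)^2 .$$
Also by (F1), $\mathbb E\varphi(A)^2$ is at least $4|Aa|^2$ for a pair and at least $2\|A\|_F^2$ for a leftover edge. Using (c) if $J\ge m/32$, and $L\geq m/16$ otherwise, we get
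$$\sum_v\mathbb EZ_v(A)\ge2\sum_{\text{pairs}}|Aa|^2+L\|A\|_F^2\ge\frac m{16}\|A\|_F^2 .$$

By (F4), $\sum_vZ_v(A)\ge\frac m{32}\|A\|_F^2$ for all $A$, except with probability $N_d\exp(-m^{1/6}/512000)$. Together with (5.2), this gives (5.1).

In both cases, the failure probabilities sum to at most $\exp(-cm^{1/6})$ once $C$ is large and $c$ is small. □

**Corollary 3.1.** *Suppose that the points satisfy (5.1) and that every label has noise variance at most $\sigma^2$. Let $\hat M$ minimize $\sum_e(y_e-x_e^TMx_e)^2$ over $M\succeq0$. Then, for every $M^*\succeq0$,*
$$\mathbb E\|\hat M-M^*\|_F^2\le\frac{64\,\sigma^2N_d}{m}.$$

*Proof.* Let $\Phi(A)=(x_e^TAx_e)_e$, and let $\Pi$ be the orthogonal projection onto its range. Write $\Delta=\hat M-M^*$, and let $\epsilon$ be the noise vector. First-order optimality on the convex PSD cone gives
$$|\Phi\Delta|^2\le\langle\epsilon,\Phi\Delta\rangle\le|\Pi\epsilon|\,|\Phi\Delta|.$$
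Hence $\mathbb E|\Phi\Delta|^2\le\mathbb E|\Pi\epsilon|^2\le\sigma^2N_d$. Now apply (5.1). □

## 6 Conclusion

A designer who chooses the pairs needs $d(d+1)/2$ workers to determine a metric. A designer who can only ensure that the pairs are distinct needs exactly $h(d)+1\sim2d^3/27$ workers, and one more to be sure of buying their effort at cost. On Gaussian data, the same cubic order makes every fixed assignment well conditioned with high probability. Giving up control of the assignment therefore costs a factor of about $4d/27$ in the number of workers needed for identification.

### 6.1 Future Directions

We have not classified the graphs attaining $h(d)$. It would also be useful to know the largest graph with $\rho_d(G)\le R$ for each $R<N_d-1$. Finally, Theorem 1 holds for all graphs on a generic pool simultaneously, whereas Theorem 3 fixes the graph before the points are drawn. We leave open how the conditioning behaves when workers choose their pairs after seeing a pool of a given size.
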